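\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\hth}{\hat\theta_n}

\title{A One-Sided Proof of Asymptotic Normality for\\ Inverse Probability Weighted Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Thomas, Denault, de Aguas and Vitelli on Inverse Probability Weighting (IPW) in generalised Bayesian inference: the weighted estimator has a sandwich normal limit, and the weighted posterior is asymptotically Gaussian. Both statements come from one inequality for the gradient of the empirical risk. For the posterior, we bound the unnormalised density from below by a Gaussian density times a quadratic polynomial. The polynomial turns negative before the local expansion stops being valid, so the bound holds on the whole space. No Gaussian tail estimate, lower estimate of the normalising constant, or convergence theorem for posterior integrals is then needed. The proof uses a subset of the original assumptions and gives an explicit total variation bound. The accompanying theorems on concentration and plug-in weights follow as corollaries.
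\end{abstract}

\noindent\textbf{Keywords:} Generalised Bayes, Inverse Probability Weighting, Bernstein--von Mises theorem.

\section{Introduction}

In this article, we simplify the large-sample theory of the IPW posterior of \citet{thomas}. Their setting has data from a source distribution $G$ and a target distribution $Q\ll G$. Raising each likelihood contribution to the power $w=dQ/dG$ directs the update at the parameter $\ts$ that best fits $Q$. Their central result, Theorem 3, describes the outcome. The weighted estimator $\hth$ is asymptotically normal around $\ts$ with a sandwich covariance $I^{-1}JI^{-1}/n$, whereas the posterior is asymptotically normal around $\hth$ with covariance $I^{-1}/n$.

The difficult half is the posterior statement, a Bernstein--von Mises (BvM) theorem. A Taylor expansion describes the unnormalised density near $\hth$, and this must be turned into a statement about the normalised distribution. We do this with one pointwise lower bound and one upper bound on the total mass. The complete proof of both halves takes about a page. Besides calculus and Slutsky's lemma, it uses the ordinary law of large numbers (LLN) and central limit theorem (CLT), and one application of dominated convergence to choose a neighbourhood of $\ts$.

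\section{Background}

The normal limit of a root of an estimating equation is classically proved by linearising the equation \citep{cramer}, and the sandwich form is associated with \citet{huber} and \citet{white}. Our treatment of the estimator is a streamlined form of that argument.

Proofs of posterior normality commonly use three regions: a ball of radius $M/\sqrt n$, the rest of a fixed neighbourhood, and its exterior \citep{ghosh,chernozhukov}. \citet{thomas} take this route. The proofs in \citet[Chapter 10]{vdv} and \citet{kleijn} also localise at scale $n^{-1/2}$, and control the remaining mass with tests.

The most concise proof we know for generalised posteriors is that of \citet[Theorem 4]{miller}, which uses the generalised dominated convergence theorem. It is stated for deterministic sequences with a cubic Taylor remainder. It can be adapted to the present assumptions by weakening the remainder and passing to almost surely convergent subsequences, and we take that adaptation as our benchmark.

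The closest ancestor of our argument is the bracketing of the log-likelihood between $1-\eps$ and $1+\eps$ times a quadratic form. This belongs to Laplace's method. It appears in the posterior normality proofs of \citet{walker} and \citet{chen}, and in finite-sample form in \citet{spok13,spok22}. Modern total variation bounds combine a local comparison with tail bounds for both the posterior and the Gaussian; see \citet[Lemma 2.4]{katsevich}. We borrow the bracket, and the upper bound that it gives for the normalising constant.

Two further ingredients are old. That a one-sided comparison of probability measures controls total variation is the idea behind the lemma of \citet{scheffe}. It is used, for instance, in the BvM theorem of \citet{brunel} for log-concave posteriors, after the normalising constant has been estimated from both sides. Elementary inequalities for the exponential are likewise standard in explicit bounds for Laplace integrals \citep{inglot}. Our contribution is the observation that the tangent-line form of the lower bracket holds globally, and the short proof that results. We have not seen this arrangement elsewhere.

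Section~\ref{sec:methods} explains the idea and Section~\ref{sec:theory} states the results. Section~\ref{sec:discussion} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. Notation, assumptions and complete proofs are in the appendices.

\section{Methods}\label{sec:methods}

\subsection{The Reweighted Update}

Let $X_1,\dots,X_n$ be i.i.d.\ from $G$, let $\ell_\theta$ be a log-likelihood indexed by $\theta\in\Theta\subseteq\R^d$, and let $w\ge0$ be a fixed weight function. For a prior density $\pi$, the weighted risk and the generalised posterior \citep{bissiri} are
\[
\cL_n(\theta)=-\frac1n\sum_{i=1}^n w(X_i)\ell_\theta(X_i),
\qquad
\Pi_n(d\theta)\propto e^{-n\cL_n(\theta)}\pi(\theta)\,d\theta .
\]
With $s_\theta=\nabla_\theta\ell_\theta$ and $H_\theta=-\nabla^2_\theta\ell_\theta$, the two matrices in the limit are
\[
I=\E_G[wH_{\ts}],\qquad J=\E_G[w^2s_{\ts}s_{\ts}^\top].
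\]

\subsection{A Signed Minorant}

Let $\phi_n\propto e^{-nV}$ be the approximating Gaussian density, so that $V$ is a quadratic form centred at $\hth$. On a small fixed ball, a suitable multiple $k_n$ of the posterior density satisfies
\[
k_n\ \ge\ e^{-\eps(1+nV)}\phi_n\ \ge\ \{1-\eps(1+nV)\}\,\phi_n .
\]
The middle expression need not bound $k_n$ outside the ball, where the prior may even vanish. Using it therefore requires a truncation and an estimate of what was cut off. The weaker expression on the right is negative outside the ball when $n$ is large, so it is a lower bound everywhere. Its integral falls short of one by exactly $\eps(1+d/2)$.

\section{Theoretical Properties}\label{sec:theory}

The assumptions are listed in Appendix~\ref{app:assump}, together with their counterparts in \citet{thomas}.

\begin{thm}[Sandwich normality and posterior Gaussianity]\label{thm:main}
Let Assumption~\ref{A:local} hold. Suppose that $\hth\xrightarrow{\Pp}\ts$, and that $\nabla\cL_n(\hth)=0$ with probability tending to one.
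\begin{enumerate}
\item[(i)] Under Assumption~\ref{A:score},
\[
\sqrt n(\hth-\ts)\xrightarrow{d}\cN(0,I^{-1}JI^{-1}).
\]
\item[(ii)] Under Assumptions~\ref{A:prior} and~\ref{A:sep},
\[
\sup_{B\subseteq\R^d\ \mathrm{Borel}}
\bigl|\Pi_n\{\sqrt n(\theta-\hth)\in B\}-\cN(0,I^{-1})(B)\bigr|\xrightarrow{\Pp}0 .
\]
\end{enumerate}
\end{thm}

\noindent\emph{Proof sketch.}\enspace Near $\ts$, the gradient $\nabla\cL_n(\theta)$ equals $I(\theta-\hth)$ up to a small relative error. Evaluating this at $\ts$ gives (i). Integrating it gives the signed minorant and, with separation, the bound $\int k_n\le1+\rho_n$ for a small $\rho_n$. Thus no set has much less posterior mass than Gaussian mass. By taking complements, no set has much more.

Appendix~\ref{app:main} contains the complete argument.

\begin{remark}[Strength of the statement]
Theorem~\ref{thm:main} contains Theorem 3 of \citet{thomas}, whose posterior conclusion is the restriction of (ii) to subsets of a fixed ball. Their Glivenko--Cantelli condition on the Hessians and their Donsker condition are not used. Part (ii) also does not use a second moment of the weighted score, which may be infinite when the weights are heavy-tailed.
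\end{remark}

Since the proof does not use posterior concentration, we can deduce it. The next statement contains their Theorem 2.

\begin{cor}[Concentration]\label{cor:conc}
Under Assumptions~\ref{A:local}, \ref{A:prior} and~\ref{A:sep}, $\Pi_n\{\|\theta-\ts\|\ge a\}\xrightarrow{\Pp}0$ for every $a>0$.
\end{cor}

\noindent\emph{Proof sketch.}\enspace A minimiser of $\cL_n$ over a small closed ball is a consistent root, so Theorem~\ref{thm:main}(ii) applies. Details are in Appendix~\ref{app:conc}.

\medskip
The gradient inequality survives estimation of the weights, which gives their Theorem 4.

\begin{cor}[Estimated weights]\label{cor:plug}
Let Assumptions~\ref{A:local}, \ref{A:score} and~\ref{A:ratio} hold, and let $n/m\to c\in[0,\infty)$. Suppose that $\tilde\theta_n\xrightarrow{\Pp}\ts$ is a minimiser or stationary point of the risk with weights $r_{\hat\gamma_m}$. With $A=\E_G[s_{\ts}\dot r_{\gamma_0}^\top]$,
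\[
\sqrt n(\tilde\theta_n-\ts)\xrightarrow{d}
\cN\bigl(0,I^{-1}(J+cA\Sigma_\gamma A^\top)I^{-1}\bigr).
\]
\end{cor}

\noindent\emph{Proof sketch.}\enspace The Hessian changes by $o_\Pp(1)$ and the score gains an independent term $A(\hat\gamma_m-\gamma_0)$. Details are in Appendix~\ref{app:plug}.

\section{Discussion}\label{sec:discussion}

Each of the proofs in Table~\ref{tab:compare} starts from a quadratic expansion near the estimator and a lower bound on the risk away from it. The table lists the work that remains after that point.

\begin{table}[ht]
\centering
\caption{Steps leading from the risk estimates to total variation convergence.}
\label{tab:compare}
\begin{tabular}{p{0.27\textwidth}p{0.64\textwidth}}
\toprule
Proof & Remaining steps\\
\midrule
\citet{thomas} & Uniform limit on balls of radius $M/\sqrt n$; a second, cruder quadratic bracket; lower bound on the normalising constant; two posterior tail estimates; $M\to\infty$ and renormalisation.\\
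\addlinespace
\citet{miller}, adapted & Extraction of subsequences; pointwise limit of the rescaled density; a dominating sequence, its pointwise limit and the limit of its integrals; generalised dominated convergence; renormalisation.\\
\addlinespace
\citet{katsevich} & Comparison of the two measures conditioned on a ball; posterior tail bound; Gaussian tail bound; recombination.\\
\addlinespace
This article & The pointwise bound \eqref{eq:minorant}; the mass bound \eqref{eq:mass}; complements.\\
\bottomrule
\end{tabular}
\end{table}

The mass bound is the same calculation as integrating the dominating sequence in the benchmark proof. The other steps of that proof are replaced by $e^{-x}\ge1-x$ and the mean of a $\chi^2_d$ variable. Because the resulting error bound is non-random, convergence in probability needs no separate argument. The estimator half is also shorter than in \citet{thomas}: it inverts no random matrix, and it obtains the zero mean of the score without differentiating under an expectation.

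The comparison concerns the theorem at hand. \citet{spok22} and \citet{katsevich} aim at accurate dependence on dimension, \citet{kleijn} work with testing conditions in place of uniform convergence, and \citet{brunel} trades smoothness for convexity. We do not claim to recover those results.

\section{Conclusion}\label{sec:conclusion}

The three limit theorems of \citet{thomas} follow from one gradient inequality and a one-sided comparison with a Gaussian. The form of the weighted log-likelihood plays no special role, so the proof of Theorem~\ref{thm:main} applies to any i.i.d.\ loss satisfying the same assumptions.

\appendix

\section{Setup and Notation}\label{app:setup}

We write $P_nf=n^{-1}\sum_if(X_i)$ and $\cL(\theta)=-\E_G[w\ell_\theta]$. Norms are Euclidean for vectors and operator norms for matrices. The set $\Theta$ and the functions being integrated are measurable. As in \citet{thomas}, the posterior is taken to be well defined whenever it is used, and we extend it by zero to $\R^d$.

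A statement holds \emph{with high probability} (w.h.p.) if it holds on events whose probabilities tend to one. Finitely many such statements hold simultaneously w.h.p. Convergence of a supremum that is not measurable is read in outer probability.

\section{Assumptions}\label{app:assump}

\begin{assump}[Local regularity]\label{A:local}
There is an open set $N$ with $\ts\in N\subseteq\Theta$ on which $\theta\mapsto\ell_\theta(x)$ is $C^2$ for $G$-a.e.\ $x$. For these $x$ and all $\theta\in N$, both $\|s_\theta(x)\|$ and $\|H_\theta(x)\|$ are at most $M(x)$, where $\E_G[wM]<\infty$. The smallest eigenvalue $\lambda$ of $I$ is positive.
\end{assump}

\begin{assump}[Score moment]\label{A:score}
$\E_G[w^2\|s_{\ts}\|^2]<\infty$.
\end{assump}

\begin{assump}[Prior]\label{A:prior}
$\pi$ is a Lebesgue probability density on $\Theta$, continuous and positive at $\ts$.
\end{assump}

\begin{assump}[Separation]\label{A:sep}
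$\cL$ is finite on $\Theta$, $\sup_\Theta|\cL_n-\cL|\xrightarrow{\Pp}0$, and for every $\delta>0$,
\[
\Delta_\delta:=\inf\{\cL(\theta)-\cL(\ts):\theta\in\Theta,\ \|\theta-\ts\|\ge\delta\}>0,
\]
with $\inf\emptyset=+\infty$.
\end{assump}

\begin{assump}[Weight model, for Corollary~\ref{cor:plug} only]\label{A:ratio}
$w=r_{\gamma_0}$, where $\gamma\mapsto r_\gamma(x)$ is $C^2$ on a convex neighbourhood of $\gamma_0\in\R^p$. On that neighbourhood its derivatives satisfy $\|\dot r_\gamma\|\le D_1$ and $\|\ddot r_\gamma\|\le D_2$, with
\[
\E_G\Bigl[\|s_{\ts}\|\,(\|\dot r_{\gamma_0}\|+D_2)+D_1\sup_{\theta\in N}\|H_\theta\|\Bigr]<\infty .
\]
The estimator $\hat\gamma_m$ is independent of the $X_i$, and $\sqrt m(\hat\gamma_m-\gamma_0)\xrightarrow{d}\cN(0,\Sigma_\gamma)$.
\end{assump}

In the numbering of \citet{thomas}, our Assumptions~\ref{A:local} and~\ref{A:score} are contained in their Assumptions 1--3. Our Assumption~\ref{A:prior} follows from their Assumption 6. Our Assumption~\ref{A:sep} is among the hypotheses of their Theorem 2, which they also impose for the posterior half of their Theorem 3. Our Assumption~\ref{A:ratio} follows from their Assumption 7 and the independence required in their Theorem 4.

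\section{Sandwich limit and BvM: Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We establish one inequality and derive both parts from it.

Fix $\eps\in(0,1)$. For a closed ball $U\subset N$ with centre $\ts$ and radius $\delta$, put
\[
\omega_\delta(x)=w(x)\sup_{\theta\in U}\|H_\theta(x)-H_{\ts}(x)\| .
\]
By continuity in $\theta$, this is measurable and decreases to zero a.e.\ as $\delta\downarrow0$. It is at most $2wM$, so dominated convergence lets us fix $\delta$ with $\E_G[\omega_\delta]<\eps\lambda$. For part (ii), we take $\delta$ small enough that also $|\log\{\pi(\theta)/\pi(\ts)\}|\le\eps$ on $U$. By the LLN,
\begin{equation}\label{eq:hess}
\sup_U\|\nabla^2\cL_n-I\|\le P_n\omega_\delta+\|P_n[wH_{\ts}]-I\|
\xrightarrow{\Pp}\E_G[\omega_\delta]<\eps\lambda .
\end{equation}
Also $\|\hth-\ts\|\le\delta/2$ and $\nabla\cL_n(\hth)=0$ w.h.p. The mean value inequality for $\theta\mapsto\nabla\cL_n(\theta)-I\theta$ therefore gives, w.h.p.,
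\begin{equation}\label{eq:grad}
\|\nabla\cL_n(\theta)-I(\theta-\hth)\|\le\eps\lambda\|\theta-\hth\|
\qquad\text{for all }\theta\in U .
\end{equation}

\medskip\noindent\textbf{(i) The estimator.}
Write $t_n=\hth-\ts$ and $S_n=P_n[ws_{\ts}]=-\nabla\cL_n(\ts)$. Take $\theta=\ts$ in \eqref{eq:grad} and use $\|I^{-1}\|=1/\lambda$ to get, w.h.p.,
\begin{equation}\label{eq:lin}
\|t_n-I^{-1}S_n\|\le\eps\|t_n\|\le\frac{\eps}{1-\eps}\|I^{-1}S_n\| ,
\end{equation}
where the second inequality follows from the first by the triangle inequality. Since $t_n\xrightarrow{\Pp}0$, the first inequality forces $S_n\xrightarrow{\Pp}0$, so $\E_G[ws_{\ts}]=0$ by the LLN. The CLT now gives $\sqrt nS_n\xrightarrow{d}\cN(0,J)$. As $\eps$ is arbitrary, \eqref{eq:lin} yields $\sqrt n\,t_n=I^{-1}\sqrt nS_n+o_\Pp(1)$, which proves (i).

\medskip\noindent\textbf{(ii) The posterior.}
Let $V(\theta)=\frac12(\theta-\hth)^\top I(\theta-\hth)$. Integrating \eqref{eq:grad} along the segment from $\hth$ to $\theta$ gives
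\begin{equation}\label{eq:near}
|\cL_n(\theta)-\cL_n(\hth)-V(\theta)|\le\tfrac12\eps\lambda\|\theta-\hth\|^2\le\eps V(\theta)
\qquad(\theta\in U).
\end{equation}
In particular $\cL_n(\hth)\le\cL_n(\ts)$. Hence, for a fixed $\eta\in(0,\Delta_\delta)$, w.h.p.
\begin{equation}\label{eq:far}
\cL_n(\theta)-\cL_n(\hth)\ge\Delta_\delta-2\sup_\Theta|\cL_n-\cL|\ge\eta
\qquad(\theta\in\Theta\setminus U).
\end{equation}
The rest is deterministic. Fix $n\ge8/(\eps\lambda\delta^2)$ and a sample for which \eqref{eq:near}, \eqref{eq:far} and $\|\hth-\ts\|\le\delta/2$ hold.

Let $\Phi_n=\cN(\hth,I^{-1}/n)$. Its density is $\phi_n=c_ne^{-nV}$, where $c_n$ is a constant times $n^{d/2}$. The posterior density is proportional to
\[
k_n(\theta)=c_n\,\frac{\pi(\theta)}{\pi(\ts)}\,e^{-n\{\cL_n(\theta)-\cL_n(\hth)\}},
\]
taken to be zero outside $\Theta$. By \eqref{eq:near} and the choice of $\delta$, we have $|\log(k_n/\phi_n)|\le\eps(1+nV)$ on $U$. This has two consequences. First,
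\begin{equation}\label{eq:minorant}
k_n\ge\{1-\eps(1+nV)\}\,\phi_n\qquad\text{on all of }\R^d .
\end{equation}
On $U$ this follows from $e^{-x}\ge1-x$. Outside $U$ we have $\eps nV\ge\eps n\lambda\delta^2/8\ge1$, so the right side is negative. Second, using \eqref{eq:far} outside $U$ and $\int\pi=1$,
\begin{equation}\label{eq:mass}
\begin{split}
\int k_n&\le e^\eps\int_{\R^d}c_ne^{-(1-\eps)nV}+\frac{c_ne^{-n\eta}}{\pi(\ts)}\\
&=e^\eps(1-\eps)^{-d/2}+\frac{c_ne^{-n\eta}}{\pi(\ts)}=:1+\rho_n ,
\end{split}
\end{equation}
where $\rho_n>0$ is non-random.

Now integrate \eqref{eq:minorant} over a Borel set $B$. Since $\int nV\phi_n=d/2$,
\[
\Phi_n(B)-\eps(1+d/2)\ \le\ \int_Bk_n\ =\ \Pi_n(B)\int k_n\ \le\ \Pi_n(B)+\rho_n .
\]
The same inequality for $\R^d\setminus B$ bounds $\Pi_n(B)-\Phi_n(B)$. Thus, w.h.p.,
\[
\sup_B|\Pi_n(B)-\Phi_n(B)|\le\eps(1+d/2)+\rho_n .
\]
The right side converges to $\eps(1+d/2)+e^\eps(1-\eps)^{-d/2}-1$, which is arbitrarily small for small $\eps$. The bijection $\theta\mapsto\sqrt n(\theta-\hth)$ carries $\Phi_n$ to $\cN(0,I^{-1})$, and (ii) follows.
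\end{proof}

\section{Concentration: Proof of Corollary~\ref{cor:conc}}\label{app:conc}

\begin{proof}
We supply a consistent root by the usual argument for a well-separated minimum. Let $\hth$ minimise $\cL_n$ over a fixed closed ball in $N$ centred at $\ts$. It can be chosen measurably, because a function that is measurable in the data and continuous on a compact subset of $\R^d$ has a measurable minimiser \citep[Lemma 2]{jennrich}. From $\cL_n(\hth)\le\cL_n(\ts)$ we get
\[
\cL(\hth)-\cL(\ts)\le2\sup_\Theta|\cL_n-\cL|\xrightarrow{\Pp}0 ,
\]
so $\hth\xrightarrow{\Pp}\ts$ by Assumption~\ref{A:sep}. Thus $\hth$ is w.h.p.\ interior to the ball, and hence a root of $\nabla\cL_n$. The mass that $\cN(\hth,I^{-1}/n)$ gives to $\{\|\theta-\ts\|\ge a\}$ tends to zero in probability. By Theorem~\ref{thm:main}(ii), so does the posterior mass.
\end{proof}

\section{Estimated weights: Proof of Corollary~\ref{cor:plug}}\label{app:plug}

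\begin{proof}
We expand the weights as in \citet{thomas} and reuse \eqref{eq:lin}. A consistent minimiser lies in $N$ w.h.p., so in either case $\tilde\theta_n$ is w.h.p.\ a stationary point.

Put $v_m=\hat\gamma_m-\gamma_0$, so that $\sqrt n\,v_m\xrightarrow{d}\cN(0,c\Sigma_\gamma)$. Replacing $w$ by $r_{\hat\gamma_m}$ changes $\nabla^2\cL_n$ on $N$, w.h.p., by at most $\|v_m\|P_n[D_1\sup_N\|H_\theta\|]=o_\Pp(1)$. The strict inequality in \eqref{eq:hess} absorbs this change. Therefore \eqref{eq:lin} holds w.h.p.\ with $\tilde\theta_n-\ts$ in place of $t_n$ and $\tilde S_n=P_n[r_{\hat\gamma_m}s_{\ts}]$ in place of $S_n$. Taylor's theorem and the LLN give
\[
\tilde S_n=S_n+Av_m+o_\Pp(n^{-1/2}),
\]
since the second-order remainder is w.h.p.\ at most $\frac12\|v_m\|^2P_n[\|s_{\ts}\|D_2]$.

As before, \eqref{eq:lin} and consistency force $\tilde S_n\xrightarrow{\Pp}0$. Hence $S_n\xrightarrow{\Pp}0$ and $\E_G[ws_{\ts}]=0$. By the CLT and independence, $\sqrt n\tilde S_n\xrightarrow{d}\cN(0,J+cA\Sigma_\gamma A^\top)$. Finally, \eqref{eq:lin} gives $\sqrt n(\tilde\theta_n-\ts)=I^{-1}\sqrt n\tilde S_n+o_\Pp(1)$.
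\end{proof}

\end{document}
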